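# Learning Curves for Stochastic Gradient Descent on Correlated Streams of Structured Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bordelon and Pehlevan showed that stochastic gradient descent (SGD) on independent Gaussian samples has expected test loss $\lambda^\top A^t v^2$, for an explicit matrix $A$ built from the feature spectrum. We extend this theorem to samples that are correlated in time and within a minibatch, and that need not be Gaussian. The eigenmodes of the features are independent, and each may have its own temporal correlations. At every learning rate the loss obeys an exact recursion with memory. When the learning rate times the top eigenvalue is below a constant, we prove that the memory can be eliminated exactly, so that the loss is again generated by the powers of one matrix. We compute this matrix in closed form, with entrywise errors of optimal order. The bounds hold at all times and for every target, and their constants do not depend on the dimension, the spectrum or the batch size. Correlations change the drift and the gradient noise at leading order, but they leave power law exponents unchanged. For independent Gaussian samples the error terms vanish and the original theorem is recovered.

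## 1 Introduction

Average case theories of SGD explain how the spectrum of the features and the alignment of the target shape a learning curve. For a linear model trained with learning rate $\eta$ on independent Gaussian minibatches of size $m$, Bordelon & Pehlevan (2022, Theorem 1) proved

$$
\langle L_t\rangle=\lambda^\top A_{\rm iid}^t\,v^2,\qquad A_{\rm iid}=(I-\eta\,\mathrm{diag}\,\lambda)^2+\frac{\eta^2}{m}\mathrm{diag}(\lambda^2)+\frac{\eta^2}{m}\lambda\lambda^\top. \tag{1}
$$

Here $\lambda$ lists the covariance eigenvalues and $v^2$ the squared coordinates of the target. The proof needs the current minibatch to be independent of the current weights. This fails when the data come from a time series or from the trajectory of an agent, and the second moments of the weights then satisfy no closed one-step equation of this kind.

In this paper we find the replacement for (1) on correlated streams. The main difficulty is that, on structured features, the loss falls through many orders of magnitude and is carried at late times by arbitrarily small eigenvalues. An additive error, or an error that depends on the condition number, would hide this part of the curve. We therefore control each entry of the evolution matrix on its own scale.

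### 1.1 Our Contributions

- We prove an exact representation $\langle L_t\rangle=\ell_t^\top A_*^tv^2$ for correlated streams and identify $A_*$ and $\ell_t$ up to small entrywise errors (Theorem 1). This gives two-sided multiplicative bounds at all times and in finite dimension.
- We give an exact recursion that holds at every learning rate, and dimension-free bounds on its memory kernel in the regime of Theorem 1 (Theorem 2).
- We derive an effective learning rate and batch size, and show that power law exponents are unaffected by correlations (Corollary 1).
- We extend the theory to label noise, which may itself be correlated in time (Theorem 3).

## 2 Related Work

The closest work is Bordelon & Pehlevan (2022). For $m=1$, their recursion also appears in adaptive filtering (Feuer & Weinstein, 1985). Later work obtained the signal and noise dominated power laws (Varre et al., 2021; Velikanov et al., 2023), compute-optimal phases (Paquette et al., 2024), optimal schedules (Bordelon & Mori, 2026) and stability thresholds with momentum (Wang et al., 2026). These analyses all draw their minibatches independently.

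For dependent data, Nagaraj et al. (2020) proved upper and lower bounds for least squares in terms of the mixing time and condition number. Shen et al. (2026) obtained estimation and regret bounds, and Li & Wu (2026) studied the stationary law at small step size. Expansions in a small learning rate go back to Mazo (1979) and Wiegerinck & Heskes (1996). Florian & Feuer (1986) solved a two-tap filter exactly. Dynamical mean field theory treats the dependence created by reusing a dataset, in a proportional limit and over bounded times (Gerbelot et al., 2022; Fan & Wang, 2026). We know of no earlier result for correlated streams that gives the learning curve with errors uniform in the spectrum, target, batch size and time.

Several ingredients come from elsewhere. The filter $H$ below is the analogue of the transfer function used in approximate theories of long adaptive filters (Clarkson & White, 1987; Butterweck, 2001). The recursion with memory is an instance of the projection operator method (Zwanzig, 1960), and passing to a time-local equation is a classical idea (van Kampen, 1974). Our estimates combine hypercontractivity, a Lindeberg-type replacement and a polynomial inequality used by Nisan & Szegedy (1994). Applying such inequalities to random matrix moments is in the spirit of Chen et al. (2024).

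## 3 Problem Definition and Setup

The features have covariance $\Sigma=\sum_{k=1}^N\lambda_ku_ku_k^\top$, with $\lambda_1\ge\dots\ge\lambda_N>0$ and $N$ finite but arbitrary. We write the minibatch at time $t$ as

$$
\psi_{t,\mu}=\sum_k\sqrt{\lambda_k}\,(z_{k,t})_\mu\,u_k,\qquad z_{k,t}\in\mathbb R^m,
$$

and call the process $z_k=(z_{k,t})_{t\ge0}$ a *mode*. Until Section 4.3 the labels are $y_{t,\mu}=w^*\cdot\psi_{t,\mu}$. Starting from $w_0=0$, the weights and test loss are

$$
w_{t+1}=w_t-\frac\eta m\sum_{\mu=1}^m\psi_{t,\mu}(w_t\cdot\psi_{t,\mu}-y_{t,\mu}),\qquad L_t=(w_t-w^*)^\top\Sigma(w_t-w^*).
$$

We put $(v^2)_k=(u_k\cdot w^*)^2$. Brackets $\langle\cdot\rangle$ denote the average over the stream.

Fix $\delta\in(0,1)$ and $\theta\in[0,1-\delta]$. We assume the following throughout.

- **(A1) Modes.** The processes $z_k$ are independent, $z_k$ has the same law as $-z_k$, and all entries have variance one.
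- **(A2) Mixing.** We have $z_{k,t}=\varphi_k(\xi_{k,t})$ for a stationary Markov chain $\xi_k$ whose transition operator satisfies $\|P_kf\|_{1+\theta^{-2}}\le\|f\|_2$. The value $\theta=0$ means independent minibatches.
- **(A3) Tails.** We have $\langle e^{u\cdot z_{k,0}}\rangle\le e^{|u|^2/(2\delta)}$ for all $u\in\mathbb R^m$, and $\langle z_{k,0}z_{k,0}^\top\rangle\succeq\delta I$.

The setting of (1) satisfies these with $\theta=0$. They also hold for independent Gaussian modes with uniformly exponentially decaying correlations and spectral densities uniformly bounded below. A minibatch may then consist of $m$ parallel streams or of $m$ consecutive samples of one stream. Binary Markov modes give a non-Gaussian example. Appendix A verifies these claims.

Define the *gains* $x_k=\eta\lambda_k$ and

$$
R_k(s)=\langle z_{k,t+s}z_{k,t}^\top\rangle,\qquad \Gamma(s)=\frac1m\sum_kx_kR_k(s),\qquad \gamma=\|\Gamma(0)\|,\qquad \varepsilon=\eta\lambda_1 .
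$$

Always $\frac1m\sum_kx_k\le\gamma$. If the members of a minibatch are uncorrelated, then $R_k(0)=I$ and $\gamma=\eta\,\mathrm{Tr}\,\Sigma/m$. The temporal structure enters through the $m\times m$ matrices

$$
S_k(\omega)=\sum_{s\in\mathbb Z}R_k(s)e^{is\omega},\qquad H(\omega)=\Big(I+\sum_{s\ge1}\Gamma(s)e^{is\omega}\Big)^{-1}.
$$

With $\mathrm{tr}=\frac1m\mathrm{Tr}$ and $\int=\frac1{2\pi}\int_0^{2\pi}d\omega$, set

$$
\alpha_k=\int\mathrm{tr}(HS_k),\qquad \beta_{kl}=\int\mathrm{tr}(S_kHS_lH^*),\qquad d_k=\frac{\langle|z_{k,0}|^4\rangle}{m^2}-\frac{\mathrm{tr}\,R_k(0)^2}{m}. \tag{2}
$$

Errors are measured against the matrix $W$ with $W_{kk}=x_k$ and $W_{kl}=x_kx_l/m$ for $k\ne l$. These are the sizes of the drift and noise terms in (1). For matrices and vectors indexed by modes, $\le$ and $|\cdot|$ are entrywise. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $\delta$.

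## 4 Analytic Formulae for Correlated Learning Curves

### 4.1 Learnable Targets without Noise

**Theorem 1.** *Define*

$$
A=I-2\eta\,\mathrm{diag}(\alpha_k\lambda_k)+\eta^2\,\mathrm{diag}(d_k\lambda_k^2)+\frac{\eta^2}{m}\big(\beta_{kl}\lambda_k\lambda_l\big)_{k,l}. \tag{3}
$$

*Suppose $\varepsilon\le c$ and $\gamma<2+\delta/4$, and put $\tau=C\theta\varepsilon$. There are a matrix $A_*$ and vectors $\ell_t,\ell_\infty$, none depending on the target, such that for every $t\ge0$*

$$
\langle L_t\rangle=\ell_t^\top A_*^t\,v^2,\qquad |A_*-A|\le\tau W,\qquad |\ell_t-\lambda|\le\tau\lambda,\qquad |\ell_t-\ell_\infty|\le\tau e^{-ct}\lambda. \tag{4}
$$

*Moreover $A-\tau W\ge0$, and*

$$
(1-\tau)\,\lambda^\top(A-\tau W)^tv^2\le\langle L_t\rangle\le(1+\tau)\,\lambda^\top(A+\tau W)^tv^2. \tag{5}
$$

*If also $\gamma\le2-\delta$ and $w^*\neq0$, then $\bar L_t=\lambda^\top A^tv^2$ satisfies*

$$
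\Big|\log\frac{\langle L_t\rangle}{\bar L_t}\Big|\le C\tau\Big(1+\Big|\log\frac{L_0}{\bar L_t}\Big|\Big)\qquad\text{for all }t. \tag{6}
$$

*When $\theta=0$, the identity $\langle L_t\rangle=\lambda^\top A^tv^2$ holds at every learning rate.*

*Proof.* The full proof is in Appendix C, and we outline it here. The mean squared errors of the modes obey a linear recursion with kernels $A_s$ that decay exponentially in the lag $s$ (Theorem 2). Splitting every mode into two independent copies of half the gain changes the normalized kernels by $O(\theta\varepsilon e^{-cs})$. Under repeated splitting, the overlaps between samples become deterministic, which identifies $\sum_sA_s$ with (3) up to $O(\theta\varepsilon)W$. A change of variables close to the identity then removes the memory. ∎

We note some consequences.

- **Independent samples.** For independent Gaussian samples, $H=S_k=I$, $\alpha_k=\beta_{kl}=1$ and $d_k=1+1/m$. Thus $A=A_{\rm iid}$, and Theorem 1 contains (1).
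- **Meaning of the coefficients.** Earlier updates have already fitted part of the current residual, and $H$ describes this feedback. The factor $\alpha_k$ rescales the drift of mode $k$. The factor $\beta_{kl}$ rescales the noise that mode $l$ passes to mode $k$.
- **Range of validity.** Convergence in (1) requires $\varepsilon<2$ and $\gamma<2$. For uncorrelated batch members, the theorem therefore covers a fixed fraction of the learning rates that are stable in (1), for every spectrum and batch size. It covers all of them when $m\lambda_1/\mathrm{Tr}\,\Sigma$ is below a constant. The correlations need not be weak, and $\gamma$ need not be small.
- **Stability.** Let $R_k(0)=I$. Within the range of the theorem, the loss tends to zero if $\gamma\le2-C\varepsilon$, and it diverges for every nonzero target if $\gamma\ge2+C\varepsilon$ (Appendix D).
- **Sharpness.** The order $\varepsilon W$ of the error in (4) cannot be improved (Appendix D).

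#### 4.1.1 Special Case 1: A Common Correlation Function

Let $R_k(s)=\rho(s)I$ for all $k$, so that $\alpha_k=\alpha$ and $\beta_{kl}=\beta$. Up to diagonal terms of size $O(\varepsilon x_k)$, the matrix (3) is the matrix in (1) with

$$
\eta_{\rm eff}=\alpha\eta,\qquad m_{\rm eff}=m\alpha^2/\beta .
$$

The Cauchy–Schwarz inequality gives $m_{\rm eff}\le m$. For autoregressive data, $\rho(s)=\rho^{|s|}$, Appendix D gives

$$
\eta_{\rm eff}=\eta\,\frac{1-\rho^2}{1-\rho^2(1-\gamma)},\qquad m_{\rm eff}=m\,\frac{(1-\rho^2)\big(1-\rho^2(1-\gamma)^2\big)}{1-\rho^4(1-\gamma)^2}. \tag{7}
$$

If in addition $\Sigma=I$, then

$$
\log\frac{\langle L_t\rangle}{L_0}=-\frac{tm}{N}\left[\frac{\gamma(2-\gamma)(1-\rho^2)}{1-\rho^2(1-\gamma)^2}+O\Big(\frac mN\Big)\right]+O\Big(\frac mN\Big). \tag{8}
$$

For the Gaussian version of this chain with $m=1$, Nagaraj et al. (2020) showed that the decay rate is at most of order $(1-\rho^2)/N$. Equation (8) gives its leading term as a function of the learning rate. That term is largest at $\gamma=1$.

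#### 4.1.2 Special Case 2: Power Laws

Different modes may decorrelate at different speeds. This does not alter the scaling exponent known for independent samples (Varre et al., 2021; Velikanov et al., 2023).

**Corollary 1.** *Let $\lambda_k\asymp k^{-b}$ and $\lambda_kv_k^2\asymp k^{-a}$ with $a,b>1$. If $\varepsilon\le c$ and $\gamma\le2-\delta$, then*

$$
\langle L_t\rangle\asymp t^{-\min\{(a-1)/b,\;2-1/b\}}\qquad\text{for }1\le t\le N^b.
$$

*The implied constants depend only on $\delta,\eta,m,a,b$ and the constants in the two power laws.*

The proof is in Appendix E.

### 4.2 Arbitrary Learning Rates: The General Solution

Work in the eigenbasis of $\Sigma$. Let $M_t=I-\frac\eta m\sum_\mu\psi_{t,\mu}\psi_{t,\mu}^\top$ and $J_t=M_{t-1}\cdots M_0$. For a set $\mathcal C$ of positive times, let $\langle\cdot\rangle_{\mathcal C}$ be the average over a stream that is restarted independently from stationarity at each time in $\mathcal C$. Define

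$$
(A_s)_{kl}=\sum_{\mathcal C\subseteq\{1,\dots,s\}}(-1)^{|\mathcal C|}\big\langle(J_{s+1})_{kl}^2\big\rangle_{\mathcal C}. \tag{9}
$$

**Theorem 2.** *At every learning rate, the matrices $(\Phi_t)_{kl}=\langle(J_t)_{kl}^2\rangle$ satisfy*

$$
\langle L_t\rangle=\lambda^\top\Phi_tv^2,\qquad \Phi_0=I,\qquad \Phi_{t+1}=\sum_{s=0}^tA_s\Phi_{t-s}. \tag{10}
$$

*If $\varepsilon\le c$ and $\gamma\le2+\delta/4$, then $|A_s|\le C\theta e^{-cs}W$ for all $s\ge1$.*

The proof is in Appendix B. The recursion is algebraic. The work lies in the bound, which retains both small eigenvalues and the factor $1/m$ in each off-diagonal entry.

### 4.3 Targets Corrupted by Correlated Noise

Now let $y_{t,\mu}=w^*\cdot\psi_{t,\mu}+\sigma(z_{0,t})_\mu$, where $z_0$ is one more independent process satisfying (A1)–(A3). The test loss is $L_t=\sigma^2+(w_t-w^*)^\top\Sigma(w_t-w^*)$. Define $\beta_{k0}$ by (2), using the spectral density $S_0$ of the noise and the same $H$.

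**Theorem 3.** *Suppose $\varepsilon\le c$ and $\gamma<2+\delta/4$. Let $c_0^\pm=v^2$ and*

$$
c^\pm_{t+1}=(A\pm\tau W)c_t^\pm+\frac{\eta^2\sigma^2}{m}\big((\beta_{k0}\pm\tau)\lambda_k\big)_k .
$$

*Then for all $t$,*

$$
(1-\tau)\lambda^\top c_t^--\tau\gamma\sigma^2\le\langle L_t\rangle-\sigma^2\le(1+\tau)\lambda^\top c_t^++\tau\gamma\sigma^2 .
$$

*If $S_0=I$, all $R_k(0)=I$ and $\gamma\le2-\delta$, then every limit point of $\langle L_t\rangle-\sigma^2$ equals $(1+O(\varepsilon))\,\sigma^2\gamma/(2-\gamma)$.*

The proof is in Appendix F. With white label noise, correlated features change the approach to the plateau but not its leading-order height.

## 5 Conclusion

The matrix power form of the SGD learning curve survives temporal dependence, with coefficients determined by the spectral densities of the stream. Our closed form has three limitations. It needs $\eta\lambda_1$ to be below a constant depending on $\delta$, which we have not optimized; beyond that we have only the recursion (10). It needs independent modes, which excludes tapped delay lines and general nonlinear feature maps. It also needs exponential mixing, which excludes repeated passes over a fixed dataset.

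## Appendix A. Properties of the Data Stream

We use two standard facts about hypercontractivity.

1. For a centered Gaussian measure, the operator $f\mapsto\langle f(\theta\,\cdot+\sqrt{1-\theta^2}\,\xi')\rangle_{\xi'}$ has norm one from $L^2$ to $L^{1+\theta^{-2}}$ (Nelson, 1973). The same holds for a symmetric $\pm1$ chain whose one-step correlation has modulus at most $\theta$ (Bonami, 1970).
2. For $q\ge2$, a tensor product of Markov operators of norm one from $L^2$ to $L^q$ again has norm one. This follows from Minkowski's integral inequality.

### A.1 Examples

The binary example, with independent coordinates, follows directly from these facts.

For a Gaussian mode, suppose that $\theta^{-|s|}R_k(s)$ is an autocovariance. Let $\xi_0,\xi'_0,\xi'_1,\dots$ be independent two-sided Gaussian sequences with this autocovariance, and let $U$ be the shift, $(U\xi)(j)=\xi(j+1)$. The chain $\xi_{t+1}=\theta U\xi_t+\sqrt{1-\theta^2}\,\xi_t'$ satisfies (A2), and $z_{k,t}=\xi_t(0)$ has autocovariance $R_k$.

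If $\|R_k(s)\|\le Ke^{-\kappa|s|}$ and $S_k\succeq\kappa I$, choose $\theta<1$, depending only on $K$ and $\kappa$, so that $\sum_s(\theta^{-|s|}-1)\|R_k(s)\|\le\kappa$. Then $\theta^{-|s|}R_k(s)$ has a positive semidefinite spectral density, as required. Assumption (A3) holds for small enough $\delta$. Cutting a scalar stream into blocks of length $m$ preserves both the exponential decay and the spectral lower bound, uniformly in $m$.

### A.2 Spectral bounds

Take the chains $\xi_k$ independent. Let $P$ be the transition operator of the joint chain, $\Pi$ the stationary expectation, and $Q=P-\Pi$. By tensorization, $\|Pf\|_q\le\|f\|_2$ for $q=1+\theta^{-2}$. Apply this to $1+uf$, with $f$ bounded, real and centered, and compare terms of order $u^2$. This gives $(q-1)\|Pf\|_2^2\le\|f\|_2^2$, so

$$
\|Q\|_{2\to2}\le\theta. \tag{11}
$$

**Lemma 1.** *Let $\gamma\le2+\delta/4$. Then*

$$
cI\preceq S_k\preceq CI,\qquad \|H\|+\|H^{-1}\|\le C,\qquad \|H-I\|+\|S_k-R_k(0)\|\le C\theta .
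$$

*The coefficients of the power series $\sum_{s\ge0}h(s)\zeta^s=(I+\sum_{s\ge1}\Gamma(s)\zeta^s)^{-1}$ are absolutely summable. Also $|\alpha_k|+|d_k|\le C$ and $c\le\beta_{kl}\le C$.*

*Proof.* By (A3) and (11), $\|R_k(s)\|\le\theta^{|s|}/\delta$. For $|\zeta|\le1$ put $F=\sum_{s\ge1}R_k(s)\zeta^s$. Given $u\in\mathbb C^m$, let $f=u^*\varphi_k$ and $g=\sum_{s\ge0}\zeta^sP^sf$. Then $g-f=\zeta Pg$, and

$$
u^*(R_k(0)+F+F^*)u=\|g\|_2^2-\|g-f\|_2^2\ge(1-\theta^2)\|g\|_2^2\ge\frac{1-\theta}{1+\theta}\,u^*R_k(0)u .
$$

Taking $|\zeta|=1$ bounds $S_k$ below. Summing over $k$ shows that the Hermitian part of $I+\sum_{s\ge1}\Gamma(s)\zeta^s$ is at least $1-\theta\gamma/(1+\theta)\ge3\delta/8$. The inverse is therefore bounded on the closed unit disc and analytic in a neighborhood of it. The remaining claims follow from these bounds and from $\langle|z_{k,0}|^4\rangle\le Cm^2$. ∎

Since $\frac1m\sum_kx_kS_k=H^{-1}+(H^{-1})^*-(2I-\Gamma(0))$, definition (2) gives two sum rules:

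$$
\begin{aligned}
2\alpha_l-\frac1m\sum_kx_k\beta_{kl}&=\int\mathrm{tr}\big(S_lH^*(2I-\Gamma(0))H\big),\\
2\alpha_k-\frac1m\sum_lx_l\beta_{kl}&=\int\mathrm{tr}\big(S_kH(2I-\Gamma(0))H^*\big).
\end{aligned} \tag{12}
$$

## Appendix B. Proof of Theorem 2

### B.1 The recursion

Let $Y_t$ be the $N\times m$ matrix with rows $\sqrt{x_k/m}\,z_{k,t}^\top$. Then $M_t=I-Y_tY_t^\top$ is a function $M(\xi_t)$ of the joint state. On matrix-valued functions of the state define $TF=M^\top FM$. For a constant matrix $F$ and $t\geq1$, the Markov property gives

$$
\mathcal F_tF:=\langle J_t^\top FJ_t\rangle=\Pi T(PT)^{t-1}F .
$$

Let $\mathcal F_0$ be the identity, and put $\mathcal A_s=\Pi T(QT)^s$, acting on constant matrices. In $\mathcal F_{t+1}$ write each $P$ as $Q+\Pi$, and group the terms by the number $s$ of consecutive factors $Q$ counted from the right. This yields

$$
\mathcal F_{t+1}=\sum_{s=0}^t\mathcal F_{t-s}\mathcal A_s. \tag{13}
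$$

Since $\Pi$ is the transition operator of a restart, expanding $Q=P-\Pi$ shows that $(A_s)_{kl}=(\mathcal A_s(e_ke_k^\top))_{ll}$.

Reversing the sign of mode $i$ preserves the law of the stream and changes the sign of $(J_t)_{ki}(J_t)_{kj}$ for $j\ne i$. These products therefore have mean zero. It follows that $\langle L_t\rangle=\lambda^\top\Phi_tv^2$ and that $\mathcal F_t$ preserves diagonal matrices. By (13) and induction, so does $\mathcal A_s$. Restricting (13) to diagonal matrices proves (10).

Direct calculation gives

$$
(A_0)_{kk}=1-2x_k+\frac{x_k^2\langle|z_{k,0}|^4\rangle}{m^2},\qquad (A_0)_{kl}=W_{kl}\,\mathrm{tr}\big(R_k(0)R_l(0)\big)\quad(k\ne l). \tag{14}
$$

If $\theta=0$, then $A_s=0$ for $s\ge1$ and $A_0=A$. This proves the last sentence of Theorem 1. From now on $\theta>0$.

### B.2 Polynomial structure

For $\Delta_u=J_u\Delta_0$, the residuals $r_u=Y_u^\top\Delta_u$ satisfy $r_u=Y_u^\top\Delta_0-\sum_{v<u}Y_u^\top Y_vr_v$. Let $\mathcal H=(I+\mathcal N)^{-1}$, where $\mathcal N$ has blocks $Y_u^\top Y_v$ for $v<u$ and zero blocks otherwise. Since $\Delta_t=\Delta_0-\sum_{u<t}Y_ur_u$,

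$$
(J_t)_{kl}=I_{kl}-\frac{\sqrt{x_k}\sqrt{x_l}}{m}\,\Xi_{t,kl},\qquad \Xi_{t,kl}=\sum_{0\le v\le u<t}z_{k,u}^\top\mathcal H_{uv}z_{l,v}. \tag{15}
$$

The block $\mathcal H_{uv}$ is a polynomial of degree at most $u-v$ in the overlaps

$$
Y_i^\top Y_{i'}=\frac1m\sum_jx_jz_{j,i}z_{j,i'}^\top .
$$

We will add modes to the system, always independent and satisfying (A1)–(A3), and we allow their gains to be complex. Transposes are not conjugated, so the algebraic identities above remain valid. For $s\ge1$, equations (9) and (15) have two consequences.

**(P1)** The normalized entry $\hat A_{s,kl}=(A_s)_{kl}/W_{kl}$ is a polynomial in the gains. For $k=l$ this uses $\sum_{\mathcal C}(-1)^{|\mathcal C|}=0$. A mode other than $k,l$ with gain zero can be deleted.

**(P2)** If we add $n\ge0$ independent copies of a fixed group of modes, then $(A_s)_{kl}$ is a polynomial in $n$ of degree at most $2s$. Indeed, under each law in (9), the copies add a sum of $n$ i.i.d. terms to the overlaps. A mixed moment of order $p$ of such a sum is a polynomial in $n$ of degree at most $p$.

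### B.3 Exponential decay in operator norm

Call a system *$r$-admissible* if it consists of:

- a *base* with gains in $[0,r]$ and $\|\frac1m\sum_{\rm base}x_jR_j(0)\|\le2+\delta/4$;
- at most $4m$ *extra* modes with complex gains of modulus at most $r$.

Removing modes from a base leaves a base.

**Lemma 2.** *There is $r=r(\delta)>0$ such that every $r$-admissible system satisfies $\|A_s\|_{\rm op}\le C\theta e^{-cs}$ for $s\ge1$.*

*Proof.* Let $r\le1/2$. For numbers $y_j\in[0,r]$ with $\sum_jy_j\le3m$, put

$$
D=\Big\|\frac1m\sum_jy_j\big(z_{j,0}z_{j,0}^\top-R_j(0)\big)\Big\|.
$$

Bernstein's inequality says that independent centered variables $X_j$ of bounded subexponential norm satisfy

$$
\Pr\Big(\Big|\sum_ja_jX_j\Big|>w\Big)\le2\exp\big(-c\min\{w^2/\|a\|_2^2,\;w/\|a\|_\infty\}\big).
$$

The norm of a symmetric $m\times m$ matrix is at most twice the largest modulus of its quadratic form on a $1/4$-net of the sphere, and there is such a net of size at most $9^m$ (Vershynin, 2018, Chapters 2 and 4). Take $a_j=y_j/m$, so that $\|a\|_2^2\le3r/m$ and $\|a\|_\infty\le r/m$. By (A3),

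$$
\Pr(D>w\sqrt r)\le2\cdot9^me^{-cmw}\qquad(w\ge1).
$$

Hence $\|D\|_p\le C_p\sqrt r$ for every finite $p$, uniformly in $m$.

Write $Y=Y_b+Y_e$, separating base and extra rows. Let $D_b,D_e$ be the corresponding variables with $y_j=|x_j|$. Then

$$
\|Y_b\|^2\le2+\delta/4+D_b,\qquad \|I-Y_bY_b^\top\|\le1+\delta/4+D_b,\qquad \|Y_e\|^2\le4r/\delta+D_e .
$$

Also $\|M\|\le\|I-Y_bY_b^\top\|+2\|Y_b\|\|Y_e\|+\|Y_e\|^2$. It follows that

$$
\|M\|^2\le(1+\delta/4)^2+Z,\qquad Z\ge0,\qquad \|Z\|_p\le C_pr^{1/4}.
$$

Give matrices the Frobenius norm. Put $q_0=1+(1-\delta)^{-2}$ and define $p$ by $1/p+1/q_0=1/2$. Pointwise, $\|PF\|_{\rm Fr}\le P\|F\|_{\rm Fr}$, so hypercontractivity gives $\|QF\|_{q_0}\le2\|F\|_2$. By (11) and Hölder's inequality,

$$
\|TQF\|_2\le\big[(1+\delta/4)^2\theta+2\|Z\|_p\big]\|F\|_2\le(1-\delta/4)\|F\|_2
$$

when $r$ is small, because $(1+\delta/4)^2(1-\delta)\le1-\delta/2$.

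Finally, $\mathcal A_s=(\Pi T)\,Q\,(TQ)^{s-1}\,T$. The first factor, and the last factor acting on constants, have norm at most $\langle\|M\|^4\rangle^{1/2}\le C$. The separate factor $Q$ contributes $\theta$. Since $A_s^\top$ represents $\mathcal A_s$ on diagonal matrices, the lemma follows. ∎

Fix this $r$, and assume $\varepsilon\le r$.

### B.4 From the operator norm to single entries

The next lemma is the inequality used by Nisan & Szegedy (1994), who credit it to Ehlich–Zeller and Rivlin–Cheney.

**Lemma 3.** *If a complex polynomial $p$ of degree at most $d$ satisfies $|p(n)|\le B$ for $n=0,\dots,m$, then $|p(1)-p(0)|\le4d^2B/m$.*

*Proof.* After multiplying by a phase and taking real parts, we may assume $p$ is real. The claim is trivial if $m<2d^2$. Otherwise let $D=\max_{[0,m]}|p'|$. Markov's inequality for polynomials gives $D\le\frac{2d^2}m\max_{[0,m]}|p|\le\frac{2d^2}{m}(B+D/2)$. Thus $D\le4d^2B/m$. ∎

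**Lemma 4.** *Consider a base together with extra modes $k,l$ (a single mode if $k=l$) and at most $2m$ further extra modes. Then $|\hat A_{s,kl}|\le C\theta e^{-cs}$ for $s\ge1$.*

*Proof.* By (P1) and the maximum modulus principle, it suffices to treat $|x_k|=|x_l|=r$. For $k=l$, Lemma 2 then gives the claim.

For $k\ne l$, replace each of $k$ and $l$ by $n$ independent copies with unchanged gain, where $1\le n\le m$. The system stays admissible. All entries of $A_s$ whose row is a copy of $k$ and whose column is a copy of $l$ have a common value $p(n)$. By (P2), $p$ is a polynomial of degree at most $2s$.

This $n\times n$ block has norm $n|p(n)|$. Lemma 2 therefore gives $|np(n)|\le C\theta e^{-cs}$ for $1\le n\le m$, and the same bound is trivial at $n=0$. Applying Lemma 3 to $np(n)$ gives

$$
|(A_s)_{kl}|=|p(1)|\le C(2s+1)^2\theta e^{-cs}/m .
$$

Divide by $|W_{kl}|=r^2/m$, and absorb the polynomial factor by decreasing $c$. ∎

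In the original system, regard $k,l$ as extra modes and the rest as the base. Lemma 4 then completes the proof of Theorem 2.

## Appendix C. Proof of Theorem 1

Define $\|E\|_W=\max_{k,l}|E_{kl}|/W_{kl}$. Since $\varepsilon\le1$ and $\frac1m\sum_jx_j^2\le3\varepsilon$, direct multiplication gives $W^2\le5\varepsilon W$ and $\lambda^\top W\le4\varepsilon\lambda^\top$. Hence

$$
\|EF\|_W\le5\varepsilon\|E\|_W\|F\|_W,\qquad |\lambda^\top E|\le4\varepsilon\|E\|_W\lambda^\top. \tag{16}
$$

By (14) and Theorem 2, $\|A_0-I\|_W\le C$ and $\|A_s\|_W\le C\theta e^{-cs}$ for $s\ge1$.

### C.1 Splitting the modes

A superscript $(n)$ refers to the system in which each mode $j$ is replaced by $n$ independent copies of gain $x_j/n$. The indices $k,l$ then denote the first copies. Splitting leaves $\Gamma$ unchanged and replaces $\varepsilon$ by $\varepsilon/n$.

**Lemma 5.** *For $s\ge1$, $|\hat A^{(2)}_{s,kl}-\hat A_{s,kl}|\le C\theta\varepsilon e^{-cs}$.*

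*Proof.* First split the modes $j\notin\{k,l\}$ one at a time. At the step for $j$, let $f(y_1,y_2)$ be the value of $\hat A_{s,kl}$ when $j$ is replaced by two independent copies with complex gains $|y_1|,|y_2|\le r$. The current modes other than $j,k,l$ form a base.

Add $n$ copies of this pair in place of one, where $0\le n\le m$. The normalized entry is a polynomial in $n$ of degree at most $2s$ by (P2), and Lemma 4 bounds it at each such $n$. Lemma 3 gives

$$
|f(y_1,y_2)-f(0,0)|\le C\theta e^{-cs}/m .
$$

Because $f$ is symmetric, $g(y)=f(y,0)-f(y/2,y/2)$ satisfies $g(0)=g'(0)=0$. The maximum modulus principle for $g(y)/y^2$ yields

$$
|g(x_j)|\le C\theta e^{-cs}x_j^2/m .
$$

Summing over $j$, these steps change the entry by at most $C\theta\varepsilon e^{-cs}$.

It remains to split $k$ and $l$. Add one copy of each. By Lemma 4, $\hat A_{s,kl}$ is bounded by $C\theta e^{-cs}$ on the polydisc of radius $r$ in the four gains, or in the two gains if $k=l$. The gain vectors before and after splitting have maximum norm at most $\varepsilon$. Apply the Schwarz lemma on the complex line through each vector and the origin. Each of the two values differs from the value at the origin by at most $C\theta\varepsilon e^{-cs}$. ∎

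### C.2 The sum of the kernels

**Lemma 6.** $\big\|\sum_{s\ge0}A_s-A\big\|_W\le C\theta\varepsilon$.

*Proof.* Apply Lemma 5 successively for $n=1,2,4,\dots$. The errors form a geometric series. So for $s\ge1$ the limit $\hat A^\infty_{s,kl}$ along this sequence exists, and

$$
|\hat A^\infty_{s,kl}-\hat A_{s,kl}|\le C\theta\varepsilon e^{-cs},\qquad |\hat A^\infty_{s,kl}|\le C\theta e^{-cs}. \tag{17}
$$

Let $\hat A^\infty_{0,kl}=\lim_n(A_0^{(n)}-I)_{kl}/W^{(n)}_{kl}$. By (14), this is $-2$ if $k=l$ and $\mathrm{tr}(R_k(0)R_l(0))$ otherwise. We compute

$$
\chi_{t,kl}=\lim_n\,(\Phi^{(n)}_t-I)_{kl}/W^{(n)}_{kl}
$$

in two ways.

In the split system, (16) holds with $\varepsilon/n$. Induction in (10) shows that, for fixed $t$,

$$
\Big\|\Phi_t^{(n)}-I-\sum_{u<t}\Big(\sum_{s\le u}A_s^{(n)}-I\Big)\Big\|_{W^{(n)}}\to0 .
$$

Thus $\chi_{t,kl}=\sum_{u<t}\sum_{s\le u}\hat A^\infty_{s,kl}$, and $\chi_{t,kl}/t\to\sum_{s\ge0}\hat A^\infty_{s,kl}$.

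On the other hand, the law of large numbers gives $Y_u^\top Y_v\to\Gamma(u-v)$ in every $L^p$ with $p<\infty$ as $n\to\infty$. Hence $\mathcal H_{uv}\to h(u-v)$ in the same sense. By (15), $\chi_{t,kk}=-\frac2m\lim_n\langle\Xi_{t,kk}\rangle$, and $\chi_{t,kl}=\frac1m\lim_n\langle\Xi_{t,kl}^2\rangle$ for $k\ne l$. Using the independence of distinct modes,

$$
\chi_{t,kk}=-2\sum_{v\le u<t}\mathrm{tr}\big(h(u-v)R_k(v-u)\big),
$$

$$
\chi_{t,kl}=\sum_{v\le u<t}\;\sum_{v'\le u'<t}\mathrm{tr}\big(R_k(u'-u)\,h(u-v)\,R_l(v-v')\,h(u'-v')^\top\big)\qquad(k\ne l).
$$

The summands depend only on time differences and are absolutely summable over those differences. Each fixed choice of differences occurs at most $t$ times, and $t-o(t)$ times as $t\to\infty$. Divide by $t$ and use dominated convergence. The limits are the constant Fourier coefficients of $-2\,\mathrm{tr}(HS_k)$ and $\mathrm{tr}(S_kHS_lH^*)$. Therefore

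$$
\sum_{s\ge1}\hat A^\infty_{s,kk}=2-2\alpha_k,\qquad \sum_{s\ge1}\hat A^\infty_{s,kl}=\beta_{kl}-\mathrm{tr}\big(R_k(0)R_l(0)\big)\quad(k\ne l).
$$

By (3) and (14), these numbers equal $(A-A_0)_{kl}/W_{kl}$, except for a term $\frac{x_k}m(\beta_{kk}-\mathrm{tr}\,R_k(0)^2)$ on the diagonal. That term is $O(\theta\varepsilon)$ by Lemma 1. Summing (17) over $s$ finishes the proof. ∎

### C.3 Removing the memory

**Lemma 7.** *If $\varepsilon\le c$, there are matrices $A_*$, $U_t$ and $U_\infty$ with $\Phi_t=U_tA_*^t$ and*

$$
\Big\|A_*-\sum_{s\ge0}A_s\Big\|_W\le C\theta\varepsilon,\qquad \|U_t-I\|_W\le C\theta,\qquad \|U_t-U_\infty\|_W\le C\theta e^{-ct}.
$$

*Proof.* Choose $C_0,c_0,K$, depending only on $\delta$, so that $\|A_s\|_W\le C_0\theta e^{-3c_0s}$ for $s\ge1$ and

$$
\|A_0-I\|_W+\sum_{s\ge1}\|A_s\|_W\le K-1.
$$

Take $40\varepsilon K\le\min\{1,c_0\}$. If $\|G-I\|_W\le K$, then (16) and the Neumann series show that $G$ is invertible, with $\|G^{-1}-I\|_W\le2K$. Multiplication on either side by $G$ or $G^{-1}$ increases $\|\cdot\|_W$ by a factor of at most $e^{10\varepsilon K}$.

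*Step 1: a time-local recursion.* Define inductively

$$
G_t=A_0+\sum_{s=1}^tA_s\,G_{t-s}^{-1}\cdots G_{t-1}^{-1}.
$$

Suppose $\|G_u-I\|_W\le K$ for $u<t$. By telescoping, the product of $s$ inverses is within $2Kse^{c_0s}$ of $I$. So (16) gives

$$
\Big\|G_t-\sum_{s\le t}A_s\Big\|_W\le10\varepsilon KC_0\theta\sum_{s\ge1}se^{-2c_0s}\le C\theta\varepsilon. \tag{18}
$$

For small $\varepsilon$ this is at most one, which closes the induction. A second induction, using (10), gives $\Phi_{t+1}=G_t\Phi_t$.

*Step 2: convergence.* Let $\nu_t=\|G_{t+1}-G_t\|_W$. Then $\|G_{u+1}^{-1}-G_u^{-1}\|_W\le4\nu_u$. Subtract the definitions of $G_{t+1}$ and $G_t$, and telescope each difference of products. This gives

$$
\nu_t\le C_0\theta e^{-2c_0t}+C\varepsilon\sum_{j=1}^te^{-2c_0j}\nu_{t-j}.
$$

For small $\varepsilon$, induction yields $\nu_t\le2C_0\theta e^{-c_0t}$. Hence $G_t$ has a limit $G_\infty$, with $\|G_t-G_\infty\|_W\le C\theta e^{-c_0t}$. By (18), $\|G_\infty-\sum_sA_s\|_W\le C\theta\varepsilon$.

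*Step 3: a change of variables.* Put

$$
V_t=\lim_{n\to\infty}G_\infty^{-n}G_{t+n-1}\cdots G_t .
$$

Consecutive terms differ by $G_\infty^{-n-1}(G_{t+n}-G_\infty)G_{t+n-1}\cdots G_t$, whose norm is at most $C\theta e^{-c_0t-c_0n/2}$. So the limit exists, and $\|V_t-I\|_W\le C\theta e^{-c_0t}$. For small $\varepsilon$, $V_t$ is invertible and its inverse satisfies a bound of the same form. By construction, $V_t\Phi_t=G_\infty^tV_0$.

Set $A_*=V_0^{-1}G_\infty V_0$, $U_t=V_t^{-1}V_0$ and $U_\infty=V_0$. Then $\Phi_t=U_tA_*^t$, and the bounds on $U_t$ follow from (16). Finally,

$$
A_*-G_\infty=V_0^{-1}\big[(G_\infty-I)(V_0-I)-(V_0-I)(G_\infty-I)\big],
$$

which has norm at most $C\theta\varepsilon$ by (16). ∎

Put $\ell_t=U_t^\top\lambda$ for $0\le t\le\infty$. Lemmas 6 and 7, together with (16), prove (4). By Lemma 1, for small $\varepsilon$ we have $A_{kk}\ge1/2$ and $A_{kl}\ge cW_{kl}$. Hence $0\le A-\tau W\le A_*\le A+\tau W$, and (5) follows.

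### C.4 The relative error bound

Let $\gamma\le2-\delta$. By (12) and Lemma 1, $\mathbf 1^\top A\le\mathbf 1^\top-cx^\top$ for small $\varepsilon$. Also $\mathbf 1^\top W\le4x^\top$. So for a small constant $u_0>0$, the matrix $B=A+2u_0W$ satisfies

$$
\mathbf 1^\top B\le\mathbf 1^\top-cx^\top. \tag{19}
$$

Split $B=D+K$ into its diagonal and off-diagonal parts. Then $cx_k\le1-D_{kk}\le Cx_k$ and $0\le K\le Cxx^\top/m$. Put $f_t=\lambda^\top D^tv^2$ and $g_t=x^\top B^tx/m$. The identity $B^t=D^t+\sum_{u<t}B^{t-1-u}KD^u$ gives

$$
\lambda^\top B^tv^2\le f_t+C\sum_{u<t}g_{t-1-u}f_u. \tag{20}
$$

Multiply (19) by $B^tx$ and sum over $t$ to get $\sum_tg_t\le C$. Since $f_t\le L_0$, it follows that $\lambda^\top B^tv^2\le CL_0$.

Now let $A(u)_{kl}=A_{kl}\exp(uW_{kl}/A_{kl})$. The function $\phi(u)=\log(\lambda^\top A(u)^tv^2)$ is nondecreasing and convex, since it is the logarithm of a nonnegative sum of nondecreasing exponentials. The ratios $W_{kl}/A_{kl}$ are bounded. For small $u_0$, and $\varepsilon$ small enough that $2\tau\le u_0$, we therefore have

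$$
A(-2\tau)\le A-\tau W,\qquad A+\tau W\le A(2\tau),\qquad A(u_0)\le B .
$$

By convexity, both $\phi(2\tau)-\phi(0)$ and $\phi(0)-\phi(-2\tau)$ are at most

$$
\frac{2\tau}{u_0}\big(\phi(u_0)-\phi(0)\big)\le\frac{2\tau}{u_0}\log\frac{CL_0}{\bar L_t}.
$$

Together with (5), this proves (6). ∎

## Appendix D. Stability, Autoregressive Streams and Sharpness

**Stability.** If $\Gamma(0)=\gamma I$, then (4) and (12) show that column $l$ of the nonnegative matrix $A_*$ sums to

$$
1-x_l\Big[(2-\gamma)\int\mathrm{tr}(S_lH^*H)+O(\varepsilon)\Big]. \tag{21}
$$

The integral is at least $c$. All column sums are below one if $\gamma\le2-C\varepsilon$, and all are above one if $\gamma\ge2+C\varepsilon$. Accordingly $\mathbf 1^\top A_*^tv^2$ tends to zero or, for a nonzero target, to infinity. By (4), so does the loss.

**Autoregressive streams.** Put $\zeta=e^{i\omega}$ and $\kappa=\rho(1-\gamma)$. Then $S_k$ and $H$ are scalar:

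$$
S=\frac{1-\rho^2}{|1-\rho\zeta|^2},\qquad H=\frac{1-\rho\zeta}{1-\kappa\zeta}.
$$

Summing geometric series gives

$$
\alpha=\frac{1-\rho^2}{1-\rho\kappa},\qquad \beta=\frac{(1-\rho^2)(1+\rho\kappa)}{(1-\kappa^2)(1-\rho\kappa)},\qquad \int S|H|^2=\frac{1-\rho^2}{1-\kappa^2}.
$$

The first two identities give (7). The third, inserted in (21) with $x_l=\varepsilon=\gamma m/N$, gives (8).

**Sharpness.** Take $N=m=1$ and a $\pm1$ chain with one-step correlation $\rho\neq0$. Then $L_t=(1-\varepsilon)^{2t}L_0$, so any representation (4) has $A_*=(1-\varepsilon)^2$. Here $d_1=0$ and $\gamma=W=\varepsilon$. The formulas above give, for fixed $\rho$,

$$
A-A_*=\frac{4\rho^2}{1-\rho^2}\,\varepsilon W+O(\varepsilon^3).
$$

## Appendix E. Proof of Corollary 1

In this appendix, constants may depend on the quantities listed in the corollary.

**Lower bound.** By (4) and Lemma 1, $A_*\ge I-C\,\mathrm{diag}(x)+cxx^\top/m$, with $Cx_k\le1/2$. Expand the $t$-th power. Keep the purely diagonal term, and the term that uses the rank-one part only in the first step. This gives

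$$
\langle L_t\rangle\gtrsim\sum_{k\le N}(k^{-a}+k^{-2b})(1-Cx_k)^t.
$$

The indices $t^{1/b}/2\le k\le t^{1/b}$ contribute at least a constant times $t^{-(a-1)/b}+t^{-(2-1/b)}$.

**Upper bound.** Use the matrix $B=D+K\ge A_*$ from Appendix C.4. Comparison with integrals gives

$$
f_t\lesssim(1+t)^{-(a-1)/b},\qquad x^\top D^tx\lesssim(1+t)^{-(2-1/b)}.
$$

Let $\Lambda=K(I-D)^{-1}$. By (19), $\mathbf 1^\top\Lambda\le\varrho\mathbf 1^\top$ for a constant $\varrho\in(0,1)$. Also $\Lambda\le Cx\mathbf 1^\top/m$, $x^\top(I-D)^{-1}\le C\mathbf 1^\top$ and $\mathbf 1^\top K\le Cx^\top$. Hence, for all $i\ge0$,

$$
\Lambda^ix\le C\varrho^ix,\qquad x^\top\big((I-D)^{-1}K\big)^i\le C\varrho^ix^\top.
$$

Expand $B^t$ into products $D^{t_n}K\cdots KD^{t_0}$ with $t_0+\dots+t_n=t-n$. In each product some $t_i$ is at least $\lfloor t/(n+1)\rfloor$. Replace that exponent by this lower bound, and sum freely over the other exponents. We obtain

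$$
g_t\lesssim\sum_{n\ge0}(n+1)\varrho^n\,x^\top D^{\lfloor t/(n+1)\rfloor}x\lesssim(1+t)^{-(2-1/b)}.
$$

Insert these bounds in (20) and split the convolution at $t/2$. Since $2-1/b>1$, the claimed upper bound follows. ∎

## Appendix F. Proof of Theorem 3

Add $z_0$ as a feature mode with eigenvalue $\lambda_0>0$ and target coordinate $v_0=\sigma/\sqrt{\lambda_0}$. The labels are unchanged, and the enlarged problem is noise free. It satisfies the hypotheses of Theorem 1 for small $\lambda_0$.

At fixed $t$, the original weight coordinates and $\sqrt{\lambda_0}\,w_{t,0}$ are polynomials in $\lambda_0$ and the stream. At $\lambda_0=0$ the latter vanishes, and the former are the weights of SGD on the noisy problem. With $\lambda'=(0,\lambda_1,\dots,\lambda_N)$, Lemma 7 for the enlarged system therefore gives

$$
\langle L_t\rangle-\sigma^2=\lim_{\lambda_0\to0}\lambda'^\top U_tA_*^tv^2.
$$

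For $l\ge1$, entry $l$ of $\lambda'^\top U_t$ lies between $(1\pm\tau)\lambda_l$. Entry $0$ has modulus at most

$$
\frac{C\theta}{m}\sum_{k\ge1}\lambda_kx_kx_0\le\tau\gamma\lambda_0 .
$$

The vector $A_*^tv^2$ lies between the enlarged vectors $(A\pm\tau W)^tv^2$. The coefficients (2) are continuous in $\lambda_0$, and $x_0v_0^2=\eta\sigma^2$. Induction on $t$ shows that, as $\lambda_0\to0$, the coordinates $k\ge1$ of these two vectors tend to $c_t^\pm$, while $\lambda_0$ times coordinate $0$ tends to $\sigma^2$. This proves the two bounds.

For the last claim, $S_0=I$ gives $\beta_{k0}=\int\mathrm{tr}(S_kHH^*)\ge c$. The second sum rule in (12) then gives

$$
\big((I-A\mp\tau W)\mathbf 1\big)_k=(1+O(\varepsilon))(2-\gamma)\beta_{k0}x_k .
$$

So the nonnegative matrices $A\pm\tau W$ have row sums below one, and $(I-A\mp\tau W)^{-1}\ge0$. Comparing this display with the forcing term in the recursion for $c_t^\pm$ shows that, entrywise,

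$$
\lim_{t\to\infty}c_t^\pm=(1+O(\varepsilon))\frac{\eta\sigma^2}{m(2-\gamma)}\mathbf 1.
$$

Since $\eta\lambda^\top\mathbf 1/m=\gamma$, the claim follows. ∎
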